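\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\tilde O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Variance-Reduced Hamiltonian Monte Carlo without Condition Numbers:\\ Sampling Generalized Linear Models in $\tO(\sqrt d)$ Data Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variance-reduced Hamiltonian Monte Carlo method for densities on $\R^d$ proportional to $\exp(-\sum_{i=1}^n\phi_i(a_i^\top x))$, with arbitrary convex losses $\phi_i$ and an arbitrary data matrix $A$. From a cold start it reaches accuracy $\epsilon$, in total variation and in $2$-Wasserstein distance, with $\tO(n\sqrt d+d^{7/2})$ component queries and $\tO(\sqrt d\,\nnz(A)+d^{11/2})$ arithmetic operations. Strong convexity is not assumed. The smoothness of the losses, the scale of the target and $1/\epsilon$ enter only through logarithms. For tall data the cost is $\tO(\sqrt d)$ passes, which is the leading term of the Lee--Sidford interior point method for linear programming. General log-concave samplers with the same logarithmic dependence use about $d^3$ passes or more. After the first $d$ samples, each further effective sample from a tall model costs polylogarithmically many passes.
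\end{abstract}

\section{Introduction}
On a large data set, the cost of Bayesian inference by Markov chain Monte Carlo is measured in passes over the data. The target has the form $\pi\propto e^{-f}$, where $f$ is a sum of $n$ terms. Hamiltonian Monte Carlo (HMC) \cite{neal} draws a velocity $v\sim N(0,M)$ and follows
\begin{equation}\label{eq:ham}
\dot x=v,\qquad \dot v=-M\nabla f(x),
\end{equation}
so every evaluation of the force takes one pass. Stochastic gradient methods \cite{sgld,sghmc} read a few terms per step and pay for the noise with a smaller step size.

Zou, Xu and Gu \cite{zxg} showed that momentum combines well with variance reduction \cite{svrg}. Their SVR-HMC method stores the gradient at a snapshot and corrects it with one component at a time. For a strongly log-concave target with condition number $\kappa$, it reaches $2$-Wasserstein error $\epsilon$ with
\begin{equation}\label{eq:zxg}
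\tO\big(n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}d^{1/3}n^{2/3}/\epsilon^{2/3}\big)
\end{equation}
component gradients. For general log-concave targets they obtained $\tO(n+d^{11/2}/\epsilon^6+d^{11/3}n^{2/3}/\epsilon^4)$, treating the smoothness of $f$ as a constant.

These bounds amount to a few passes when $n$ grows and the other parameters stay fixed. For a posterior distribution the other parameters do not stay fixed. In the logistic regression model of \cite{zxg}, with unit feature vectors and prior precision $\lambda$, the condition number is of order $n/\lambda$. The second term of \eqref{eq:zxg} is then quadratic in $n$, and it grows further under a weak prior. Later finite-sum bounds are also polynomial in $\kappa$. This leads to the following question.

\medskip
\noindent\textbf{Can a log-concave posterior be sampled in a small number of data passes, however badly it is conditioned?}
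\medskip

We show that it can for generalized linear models, which include both regression models in \cite{zxg}:
\begin{equation}\label{eq:glm}
\pi\propto e^{-f},\qquad f(x)=\sum_{i=1}^n\phi_i(a_i^\top x),\qquad \phi_i:\R\to\R\text{ convex}.
\end{equation}
A product prior contributes $d$ of the terms. Our method also uses a stored gradient and corrections from single components. The corrections are small random reflections of the velocity, so there is no discretization bias. Each data point is read only when it might cause one.

\paragraph{Our Contributions}
\begin{itemize}
\item We sample from \eqref{eq:glm} from a cold start with $\tO(n\sqrt d+d^{7/2})$ component queries (Theorem \ref{thm:cold}). The losses are black boxes. To our knowledge, no earlier bound for this class is both below $d^2$ passes and polylogarithmic in the conditioning.
\item We produce $m$ effective samples with $\tO(n(\sqrt{dm}+m)+d^{7/2}+md^2)$ queries (Corollary \ref{cor:many}). The amortized cost of a sample is $\tO(n+d^2)$.
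\item The proofs rest on two tools that hold for every convex loss. The first is a variance reduction bound that contains no smoothness constant (Lemma \ref{lem:res}). The second is an explicit smoothing, formula \eqref{eq:smooth}, which does for an arbitrary loss what the logarithmic barrier does for a linear constraint.
\end{itemize}

\paragraph{Notation}
The matrix $A$ has rows $a_i^\top$ and $\nnz(A)$ nonzero entries. A \emph{component query} reads one row and evaluates $\phi_i$ and $\phi_i'$ at one point. A \emph{pass} is $n$ queries. We use real arithmetic with exact Gaussian, exponential and uniform draws. The letters $C,c$ denote positive absolute constants, which may change from line to line. The notation $\tO$ hides a fixed power of a logarithm specified in each statement. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. A law is \emph{warm} for $\nu$ if it is at most $2\nu$.

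\section{Related Work}
Variance-reduced Langevin and Hamiltonian methods were analyzed in \cite{dubey,chatterji,zxg,hu}, among others. Lee, Shen and Tian \cite{lst} obtained polylogarithmic dependence on $1/\epsilon$ for finite sums. Together with the work of Chen, Chewi, Daskalakis and Rakhlin \cite{ccdr}, this gives $\tO(n+\kappa\sqrt{nd})$ queries. With full gradients the dependence on $d$ can be made subpolynomial \cite{openai,guo}. All of these results allow components more general than \eqref{eq:glm}, and none is polylogarithmic in $\kappa$.

Logarithmic dependence on the conditioning is achieved by random walks combined with rounding \cite{lv06,jllv}. For a general log-concave density, Kook and Vempala \cite{kv25} use $\tO(d^{7/2})$ evaluations of $f$ for rounding and $\tO(d^2)$ for each later sample. Liu, Peng, Stepin and Tang \cite{lpst} round convex bodies with nearly $d^3$ queries. A cold start for a target that is already nearly isotropic takes $\tO(d^{5/2})$ evaluations \cite{kv26}. In our setting each evaluation is a pass. For polytopes there are also barrier-based samplers \cite{lv18,kv24,gsty}, and Mangoubi and Vishnoi \cite{mv} reduced the cost of a ball walk step to about $n/d$ row checks. Table \ref{tab} compares the bounds.

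Several of our ingredients come from earlier work.
\begin{itemize}
\item Exact subsampling with control variates goes back to piecewise deterministic samplers \cite{bps,zigzag,vanetti}. Reflecting the velocity together with an auxiliary Gaussian gives a kernel of the type introduced by Monmarch\'e, Rousset and Zitt \cite{mrz}.
\item Skipping distant constraints, and bounding the number of checks by anti-concentration, is the idea of \cite{mv}. We apply it to level sets of jump rates along a trajectory of bounded speed.
\item Our spectral gap proof uses the test functions of $L^2$ hypocoercivity \cite{dms,luwang,el}.
\item Annealing the weight of a given barrier appears in \cite{lv18,kv24}. Updating one group of particles with the help of another is in the spirit of \cite{gw}, and refining a covariance estimate with growing batches follows \cite{jllv}.
\end{itemize}

\begin{table}[ht]
\centering\small
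\caption{Component queries for one sample from a cold start, up to logarithmic factors. The first three rows are stated for strongly log-concave targets.}\label{tab}
\begin{tabular}{ll}
\toprule
Method & Queries\\
\midrule
SVR-HMC \cite{zxg} & $n+\kappa^2d^{1/2}/\epsilon+\kappa^{4/3}d^{1/3}n^{2/3}/\epsilon^{2/3}$\\
Finite-sum proximal sampler \cite{lst,ccdr} & $n+\kappa\sqrt{nd}$\\
Full-gradient proximal sampler \cite{guo} & $n\kappa\,(d\kappa/\epsilon)^{o(1)}$\\
Rounding, log-concave densities \cite{kv25} & $nd^{7/2}$\\
Rounding, convex bodies \cite{lpst} & $nd^{3}$\\
This paper, for \eqref{eq:glm} & $n\sqrt d+d^{7/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Proposed Algorithm}
Fix a small failure probability $\delta$ and put $B=C\log(1/\delta)$ with $C$ large. We first describe one step of the chain, and then an annealing scheme that supplies its parameters and its starting point.

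\subsection{One Step of Lazy Variance-Reduced HMC}\label{sec:step}
Let $\nu\propto e^{-V}$, where $V(x)=\sum_{i=1}^N\psi_i(a_i^\top x)$ and the $\psi_i$ are convex and $C^2$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\nu$. The predictor $y_i=a_i^\top x$ has mean $\bar y_i$, standard deviation $\sigma_i$ and distribution function $F_i$. A \emph{calibration} of $\nu$ is a list of pairs $(\tilde y_i,\hat\sigma_i)$ with
\begin{equation}\label{eq:cal}
1/4\le F_i(\tilde y_i)\le 3/4,\qquad \sigma_i\le\hat\sigma_i\le20\sigma_i .
\end{equation}
Chebyshev's inequality gives $|\tilde y_i-\bar y_i|\le2\sigma_i$. We use the $\tilde y_i$ as snapshots and split the gradient as
\[
\nabla V(x)=\tilde g+\sum_i r_i(y_i)\,a_i,\qquad \tilde g=\sum_i\psi_i'(\tilde y_i)a_i,\qquad r_i(y)=\psi_i'(y)-\psi_i'(\tilde y_i).
\]

Let $M\succ0$ be a preconditioner and let $\ell_i=(a_i^\top Ma_i)^{1/2}$. Suppose that we know numbers $\hat\ell_i\in[\ell_i,2\ell_i]$ and $\chi\ge\max_i\ell_i/\sigma_i$, and set $\eta_i=1/(Bd\chi^2\hat\sigma_i)$. The particle follows \eqref{eq:ham} with $\tilde g$ in place of the gradient. In addition, each row \emph{kicks} the velocity. Given a mark $\xi\sim N(0,1)$, put $z=\xi+\eta_ia_i^\top v$. The kick is
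\begin{equation}\label{eq:kick}
v\leftarrow v-\frac{2\eta_iz}{1+\eta_i^2\ell_i^2}\,Ma_i,\qquad\text{at rate }\ \frac{(r_iz)_+}{\eta_i}.
\end{equation}
As $\eta_i\to0$, the mean acceleration caused by these kicks tends to the missing term $-r_iMa_i$.

To simulate the kicks without watching every row, let $I_i=[\tilde y_i-2B\hat\sigma_i,\tilde y_i+2B\hat\sigma_i]$ and
\[
\lambda_i(y)=B\,|r_i(\operatorname{proj}_{I_i}y)|/\eta_i .
\]
This function first decreases and then increases, so its maximum over an interval is attained at an endpoint. Two evaluations therefore bound the kick rate of a row over a window of time. Algorithm \ref{alg:step} takes the longest dyadic window that needs only one proposal on average.

\begin{algorithm}[ht]
\caption{One step of lazy variance-reduced HMC}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{input:} a point $x$, a calibration, $M$, $\chi$ and the $\hat\ell_i$
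\STATE Compute $\tilde g$. Draw $v\sim N(0,M)$ and $T\sim\mathrm{Exp}(1)$. Open a window for every row.
\STATE Follow $\dot x=v$, $\dot v=-M\tilde g$ until time $T$, handling these events in time order:
\STATE \quad\emph{A window of row $i$ opens.} Let $\Gamma_i$ be the least of $1,2,4,\dots$ with $\lambda_i(a_i^\top x\pm B\hat\ell_i/\Gamma_i)\le\Gamma_i$ for both signs. The window lasts $1/\Gamma_i$ and carries Poisson proposals of rate $\Gamma_i$. When it ends, the next one opens.
\STATE \quad\emph{Row $i$ proposes.} Draw $\xi$ and apply \eqref{eq:kick} with probability $\min\{1,(r_iz)_+/(\eta_i\Gamma_i)\}$.
\STATE \textbf{output:} the position at time $T$
\end{algorithmic}
\end{algorithm}

We call either event a \emph{visit} to row $i$. Events are kept in a priority queue, and $(x,v)$ is stored only at the last kick. A visit then costs $\tO(1)$ queries and $\tO(\nnz(a_i))$ operations. An accepted kick costs $O(d^2)$ operations.

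\subsection{Annealing with a Barrier for Arbitrary Losses}\label{sec:anneal}
Let $\phi$ be strongly convex and $C^2$, and let $k>0$. For $y\in\R$, let $s=s(y)>0$ be the unique solution of $s\,[\phi'(y+s)-\phi'(y-s)]=k$. Define $\phi^{[k]}$, up to an additive constant, by
\begin{equation}\label{eq:smooth}
(\phi^{[k]})'(y)=\frac{\phi(y+s)-\phi(y-s)}{4s}+\frac{\phi'(y+s)+\phi'(y-s)}4 .
\end{equation}
This operation leaves a quadratic unchanged, and in the limit of a hard wall it gives $k/4$ times the logarithmic barrier. In general it changes the slope by at most $k/s$ and guarantees curvature at least $k/(4s^2)$.

Let $R^2$ be a bound on $\E_\pi\|x\|^2$. Put $\mu=\delta/(nR^2)$ and $\bar\phi_i(y)=\phi_i(y)+\mu y^2/2$. Give row $i$ the weight $q_i=\frac12\big(1/n+\nnz(a_i)/\nnz(A)\big)$, so that $\sum_iq_i=1$. For $\tau>0$ define $\nu_\tau\propto e^{-V_\tau}$ by
\begin{equation}\label{eq:path}
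V_\tau(x)=\beta_\tau U_\tau(x)+\frac\mu2\|x\|^2,\qquad U_\tau(x)=\sum_{i=1}^n\bar\phi_i^{[\tau q_i]}(a_i^\top x),\qquad \beta_\tau=\min\{1,d/\tau\}.
\end{equation}
The total barrier weight is $\theta_\tau=\beta_\tau\tau=\min\{\tau,d\}$. The quadratic term counts as $d$ further rows, so $V_\tau$ has the form of Section \ref{sec:step} with $N=n+d$.

Given a calibration of $\nu_\tau$, call a row $i\le n$ \emph{active} if $s_i(\tilde y_i)<4B\hat\sigma_i$, where $s_i$ is the function $s$ for $\bar\phi_i$ and $k=\tau q_i$. Let $w_i$ be approximate John weights of the vectors $a_i/\hat\sigma_i$, as in fact (F5) of Appendix \ref{app:main}. Set
\begin{equation}\label{eq:pre}
H_0=\sum_{i=1}^Nw_i\frac{a_ia_i^\top}{\hat\sigma_i^2},\qquad H_1=\theta_\tau\sum_{i\text{ active}}q_i\frac{a_ia_i^\top}{\hat\sigma_i^2},\qquad M=CB^3\hat H^{-1},
\end{equation}
where $\frac12(H_0+H_1)\preceq\hat H\preceq H_0+H_1$. Take $\chi^2=C'B^3d$ with $C'$ large.

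\begin{algorithm}[ht]
\caption{Sampling from a cold start}\label{alg:cold}
\begin{algorithmic}[1]
\STATE \textbf{initialization:} $\tau=\delta^{-C}$; two groups of $\lceil CB\rceil$ independent points from $N(0,I/\mu)$
\WHILE{$\tau>\delta^{C}$}
\STATE $\tau\leftarrow\tau\exp\big(-c/(B\sqrt{1+\theta_\tau})\big)$
\FOR{each group in turn}
\STATE From the \emph{other} group, compute the empirical $1/3$ and $2/3$ quantiles of every $y_i$. Let $\tilde y_i$ be the lower one and $\hat\sigma_i$ five times their difference.
\STATE Compute $M$ by \eqref{eq:pre}, and the $\hat\ell_i$.
\STATE Move each point of the group independently by $\lceil CB\rceil$ steps of Algorithm \ref{alg:step} for $\nu_\tau$.
\ENDFOR
\ENDWHILE
\STATE \textbf{output:} one of the points, replaced by $0$ if its norm exceeds $BR$
\end{algorithmic}
\end{algorithm}

Two effects balance in Algorithm \ref{alg:cold}. Halving $\tau$ takes about $\sqrt{1+\theta_\tau}$ iterations, and the curvature of the barrier lets each iteration run in about $\sqrt{d/(1+\theta_\tau)}$ passes. The product is $\sqrt d$ at every scale.

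\section{Main Theory}
\subsection{Sampling from a Warm Start}
Our first result says that Algorithm \ref{alg:step} has a constant spectral gap and rarely reads any given row. The constant $C_K\ge2$ is that of Klartag's Poincar\'e inequality, fact (F2) of Appendix \ref{app:main}.

\begin{theorem}\label{thm:warm}
In the setting of Section \ref{sec:step}, suppose that \eqref{eq:cal} holds, that $M\succeq C_K\log(2d)\,\Sigma$, and that $N$, $\chi$, $\sigma_i$ and $\sup\psi_i''$ are all at most $1/\delta$. There is a $\nu$-reversible, positive semidefinite Markov kernel $P$, with spectral gap at least an absolute constant, for which the following holds.

From a warm start, Algorithm \ref{alg:step} can be coupled with one step of $P$ so that they agree outside an event of probability at most $\delta$. Outside this event, the expected number of kicks is $\tO(d^2\chi^2)$, and the expected number of visits to row $i$ is
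\begin{equation}\label{eq:visits}
\tO\Big(1+b_i+\min\Big\{\frac{\ell_i}{\sigma_i},\ \frac{\sup_{I_i}|r_i|}{\eta_i}\Big\}\Big),\qquad\text{where }\sum_ib_i=\tO(d^2\chi^2).
\end{equation}
Here $\tO$ hides powers of $\log(1/\delta)$.
\end{theorem}

\begin{remark}
If $\Sigma$ is known up to a constant factor, then $\chi=\tO(1)$ and a step costs $\tO(n+d^2)$ queries. As in \cite{zxg}, no bound on the variance of the stochastic gradient is assumed. There, the variance is controlled by the smoothness constant. Here we control a first absolute moment, and the bound depends on $d$ alone.
\end{remark}

\subsection{Sampling from a Cold Start}
We make two assumptions on \eqref{eq:glm}, with known $L,R\ge1$.

\begin{assumption}[Convex losses]\label{as:1}
Each $\phi_i$ is $C^2$ with $0\le\phi_i''\le L$, and each row is scaled so that $\|a_i\|=1$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:2}
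The function $e^{-f}$ is integrable and $\E_\pi\|x\|^2\le R^2$.
\end{assumption}

Integrability forces $A$ to have rank $d$, so $n\ge d$. Section \ref{sec:app} explains how to include nonsmooth losses.

\begin{theorem}\label{thm:cold}
Under Assumptions \ref{as:1} and \ref{as:2}, let $\epsilon\in(0,1/2)$ and $\delta=(\epsilon/(nLR))^{C_0}$ for a large absolute constant $C_0$. Run Algorithm \ref{alg:cold}, stopping with output $0$ if it uses more than $\delta^{-1/4}$ operations. The law of the output is within $\epsilon$ of $\pi$ in total variation and in $2$-Wasserstein distance. The expected cost is
\[
\tO\big(n\sqrt d+d^{7/2}\big)\text{ queries}\qquad\text{and}\qquad\tO\big(\sqrt d\,\nnz(A)+d^{11/2}\big)\text{ operations},
\]
where $\tO$ hides powers of $\log(nLR/\epsilon)$.
\end{theorem}

Later samples are cheaper, because the earlier ones improve the preconditioner.

\begin{corollary}\label{cor:many}
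Under the same assumptions, one can generate $X_1,\dots,X_m$ whose joint law is within total variation $\epsilon$ of a stationary Markov chain with the following properties. Its marginal law is $\pi$, and its kernel has norm at most $\epsilon$ on the mean-zero functions in $L^2(\pi)$. The expected cost is
\[
\tO\big((\sqrt{dm}+m)\,n+d^{7/2}+md^2\big)\text{ queries}
\]
and $\tO\big((\sqrt{dm}+m)\nnz(A)+d^{11/2}+md^4\big)$ operations, where $\tO$ hides powers of $\log(nmLR/\epsilon)$.
\end{corollary}

For this chain, the average of any $h\in L^2(\pi)$ has variance at most $\frac{1+\epsilon}{1-\epsilon}\Var_\pi(h)/m$. This is what we mean by $m$ effective samples. We do not claim that they are jointly close to independent in total variation.

\begin{remark}
The comparison with earlier bounds depends on the shape of the data.
\begin{itemize}
\item If $n\ge d^3$, the first sample costs $\tO(\sqrt d)$ passes.
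\item If $d\le n\le d^3$, it costs $\tO(d^{7/2}/n)\le\tO(d^{5/2})$ passes. This is still below the rounding bounds of Table \ref{tab}.
\item If $n\ge d^2$, the amortized cost of an effective sample is $\tO(1)$ passes.
\end{itemize}
When the target is strongly log-concave and $\kappa$ is small, the bounds of \cite{lst,ccdr,guo} can be lower than ours.
\end{remark}

\section{Applications}\label{sec:app}
We report no experiments. This section checks the assumptions in three cases.

\subsection{Bayesian Logistic Regression}
Take features of norm at most $G$, any labels, and the prior $N(0,I/\lambda)$. Assumption \ref{as:1} holds with $L=1+G^2+\lambda$. Comparing the mode $x^*$ with the origin gives $\lambda\|x^*\|^2\le2n$, and $\E\|x-x^*\|^2\le d/\lambda$. So we may take $R^2=1+C(n+d)/\lambda$. Theorem \ref{thm:cold} applies to every data set, including separable ones, with polylogarithmic dependence on $G$, $\lambda$ and $1/\lambda$.

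\subsection{Nonsmooth Losses}
Let $\phi$ be convex and $G$-Lipschitz, such as a hinge or quantile loss. Replace it by $\sum_{j\in\mathbb Z}\phi(jh)\,\mathsf B(y/h-j)$, where $\mathsf B$ is the centered cubic B-spline. This function is $C^2$, is within $2Gh$ of $\phi$, and is computed from four values of $\phi$. Its second derivative interpolates the second difference quotients of $\phi$ linearly, so it lies in $[0,2G/h]$. With $h=\epsilon/(8nG)$ the density changes by a factor of at most $e^{\epsilon/2}$. The total variation guarantee of Theorem \ref{thm:cold} therefore holds for all Lipschitz convex losses, given only their values.

\subsection{Linear Programming}
With an exact penalty, a linear program becomes the minimization of $c^\top x+G\sum_i(a_i^\top x-b_i)_+$. Every log-concave $\pi\propto e^{-f}$ satisfies $\E_\pi f\le\min f+d$. Sampling at low temperature therefore solves the program to high accuracy. Our leading term $\sqrt d\,\nnz(A)$ is that of Lee and Sidford \cite{ls}, and a smaller power of $d$ in that term would carry over to sparse linear programming. For dense programs, faster algorithms are known \cite{blss}.

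\section{Conclusions and Future Work}
For tall data, every log-concave generalized linear model can be sampled in $\tO(\sqrt d)$ passes, and a long run costs $\tO(1)$ passes per effective sample. The conditioning enters only through logarithms. We have not optimized the additive powers of $d$, and we prove no matching lower bound. It remains open whether a cold start on dense tall data is possible in nearly linear time, and whether the results extend to components that depend on several linear predictors.

\appendix
\section{Proof of Main Theory}\label{app:main}
Let $\nu\propto e^{-V}$ be log-concave with covariance $\Sigma$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E\nabla V=0,\qquad \E\la\nabla V(x),x-x'\ra=d\quad\text{for every fixed }x'.
\end{equation}
We say that a function $h$ \emph{has scale} $\omega$ if $\Prob(|h-\E h|>t\omega)\le Ce^{-ct}$ for all $t>0$. We use five known facts.
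\begin{itemize}
\item[(F1)] Linear images of $\nu$ are log-concave. A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$, and lies on each side of its mean with probability at least $1/e$. A log-concave vector $X$ satisfies $\Prob(\|X\|>t(\E\|X\|^2)^{1/2})\le e^{1-t}$. See \cite[Section 5]{lv07}.
\item[(F2)] $\Var(h)\le C_K\log(2d)\,\E[\nabla h^\top\Sigma\nabla h]$ for an absolute constant $C_K$ \cite{klartag}.
\item[(F3)] Suppose that $\nabla^2V\succeq\mu I$ with $\mu>0$. Then $\Var(h)\le\E[\nabla h^\top(\nabla^2V)^{-1}\nabla h]$ \cite{bl}. Consequently $h$ has scale $\omega$ if $\nabla h^\top(\nabla^2V)^{-1}\nabla h\le\omega^2$ everywhere. Moreover, $1$-Lipschitz functions are sub-Gaussian with variance proxy $1/\mu$, and $\mathrm{KL}(\nu'\|\nu)\le\frac1{2\mu}\E_{\nu'}\|\nabla V'-\nabla V\|^2$ for $\nu'\propto e^{-V'}$. See \cite[Chapters 4 and 5]{bgl}.
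\item[(F4)] $V$ has scale $\sqrt d$ under $\nu$ \cite{bm}.
\item[(F5)] Let nonzero vectors $u_1,\dots,u_N$ span $\R^d$ and have $Z$ nonzero entries in total. With probability $1-\delta$, in $\tO(Z+d^3)$ operations and $\tO(N)$ row reads, one can compute each of the following.
\begin{itemize}
\item A matrix $\hat H$ with $\frac12\sum_iu_iu_i^\top\preceq\hat H\preceq\sum_iu_iu_i^\top$ \cite{clmmps}.
\item Approximate John weights: $w_i\ge0$ with $\sum_iw_i=1$ and $u_i^\top(\sum_jw_ju_ju_j^\top)^{-1}u_i\le Cd$ for all $i$. This is the algorithm of \cite{ccly}, with leverage scores computed by \cite{clmmps}.
\item For a given $M\succ0$, all $(u_i^\top Mu_i)^{1/2}$ up to a factor $2$, by a Gaussian random projection.
\end{itemize}
\end{itemize}

\subsection{Proof of Theorem \ref{thm:warm}}
Replace $x$ by $M^{-1/2}x$ and $a_i$ by $M^{1/2}a_i$. Then $M=I$, $\|a_i\|=\ell_i$, $\Sigma\preceq I$ and $\chi\ge1$. By (F2), the Poincar\'e constant of $\nu$ is at most $1$. Define
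\[
\gamma^\circ(x)=\frac1B\max\Big\{\max_i\frac{|y_i-\bar y_i|}{\sigma_i},\ \|x-\bar x\|_\infty\Big\},\qquad\gamma=\max\{1,\gamma^\circ\}.
\]
The \emph{ideal process} follows $\dot x=v$, $\dot v=-\tilde g$ and is kicked according to \eqref{eq:kick}, with $\eta_i$ replaced throughout by $\eta_i(x)=\eta_i/\gamma(x)$. It is used only in the analysis. Let $P$ be the kernel that draws $v\sim N(0,I)$ and $T\sim\mathrm{Exp}(1)$ and returns the position of this process at time $T$. The choice of $\eta_i$ gives
\begin{equation}\label{eq:eta}
\eta_i\ell_i\le1,\qquad\eta_i\ell_i^2\le\sigma_i/(Bd),\qquad1/\eta_i\le20Bd\chi^2\sigma_i .
\end{equation}

The first lemma is the variance reduction bound.

\begin{lemma}\label{lem:res}
Let $\Omega(x)=\sum_i\sigma_i|r_i(y_i)|$. Then $\E_\nu\Omega\le8d$, and for every $x$,
\[
\Omega(x)\le6\la\nabla V(x),x-\bar x\ra+CBd\,\gamma(x).
\]
\end{lemma}

The next two lemmas describe the ideal process.

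\begin{lemma}\label{lem:gap}
The ideal process is stationary under $\Pi=\nu\otimes N(0,I)$. The kernel $P$ is $\nu$-reversible and positive semidefinite, with spectral gap at least $c$.
\end{lemma}

\begin{lemma}\label{lem:good}
Under $\Pi$, the following event has probability at least $1-\delta/2$. We have $T\le B$, and throughout $[0,B]$ we have $\gamma(x_t)=1$, $|a_i^\top v_t|\le B\ell_i$ for all $i$, and $|z|\le B$ at every kick.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:warm}]
A warm start at most doubles probabilities and expectations of nonnegative variables, so we work under $\Pi$.

\emph{Coupling.} Give each row a Poisson process of points $(t,\xi,h)$, with Lebesgue intensity in $t$ and $h\ge0$ and standard Gaussian intensity in $\xi$. The ideal process kicks at the points with $h\le(r_iz)_+/\eta_i(x)$. Algorithm \ref{alg:step} inspects the points with $h\le\Gamma_i$ and kicks when $h\le(r_iz)_+/\eta_i$.

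Consider the event of Lemma \ref{lem:good}. There $\eta_i(x_t)=\eta_i$ and $y_i\in I_i$, and $y_i$ moves by at most $B\hat\ell_i/\Gamma_i$ during a window. Every kick of the ideal process thus has $h\le\lambda_i(y_i)\le\Gamma_i$, and the two trajectories agree.

\emph{Kicks.} Let $b_i=\E|r_i|/\eta_i$. Lemma \ref{lem:res} and \eqref{eq:eta} give $\sum_ib_i\le160Bd^2\chi^2$. Given $x$, the variable $z$ is a centered Gaussian of variance at most $2$. The expected number of kicks in $[0,B]$ at points with $\gamma=1$ is therefore at most $CB\sum_ib_i$.

\emph{Visits.} Fix a row and drop its index. The expected numbers of windows and of proposals are each at most $1+\E\int\Gamma\,dt$. The integral runs until time $T\wedge B$, or until a condition of Lemma \ref{lem:good} fails. We always have $\Gamma\le2+2\sup\lambda$, which gives the second bound in the minimum in \eqref{eq:visits}.

For the first bound, let $u=B\hat\ell$ and
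\[
\Gamma^*(y)=\inf\{j\ge1:\ \lambda\le j\text{ on }[y-2u/j,\,y+2u/j]\}.
\]
Suppose that a window opens at $y$ with $\Gamma\ge2$. By minimality, $\lambda>\Gamma/2$ somewhere within $2u/\Gamma$ of $y$. Every point $y'$ reached in the window is within $u/\Gamma$ of $y$, so $\Gamma\le2\Gamma^*(y')$. The same holds if $\Gamma=1$. By stationarity, $\E\int\Gamma\,dt\le2B\,\E_\nu\Gamma^*$.

The set $\{\lambda\le j\}$ is an interval. If $\Gamma^*(y)>j$, then $y$ lies outside it or within $2u/j$ of one of its endpoints. The density bound in (F1) gives
\[
\Prob(\Gamma^*>j)\le\Prob(\lambda>j)+\frac{4u}{j\sigma}.
\]
Both $u$ and the Lipschitz constant of $\lambda$ are at most $\delta^{-C}$. So above some $j_*\le\delta^{-C}$, the event $\Gamma^*>j$ implies $\lambda>j/2$. Integrating over $j$ yields
\[
\E\Gamma^*\le1+2\E\lambda+C\frac u\sigma\log(1/\delta)=\tO(1+b+\ell/\sigma).
\]
Together with Lemma \ref{lem:gap}, this proves the theorem.
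\end{proof}

\subsection{Proof of Theorem \ref{thm:cold}}
We return to the original coordinates. Three lemmas control the calibration, the annealing path and the preconditioner.

\begin{lemma}\label{lem:cal}
Given $CB$ independent points from a law within total variation $1/100$ of $\nu$, the rule in Algorithm \ref{alg:cold} yields a calibration of $\nu$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:path}
Let $\tau>\tau'$ be consecutive values in Algorithm \ref{alg:cold}. Then $\nu_\tau$ is within total variation $1/100$ of $\nu_{\tau'}$, and within $\delta$ of a law that is warm for $\nu_{\tau'}$. The first target is within $\delta$ of $N(0,I/\mu)$, and the last is within $2\delta$ of $\pi$.
\end{lemma}

\begin{lemma}\label{lem:pre}
Given a calibration of $\nu_\tau$, the parameters of Section \ref{sec:anneal} satisfy the hypotheses of Theorem \ref{thm:warm}. Moreover,
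\[
\sum_{i\text{ active}}q_i\frac{\ell_i}{\sigma_i}=\tO\Big(\sqrt{\frac d{1+\theta_\tau}}\Big),\qquad
\sum_{i\le n\text{ inactive}}\frac{\sup_{I_i}|r_i|}{\eta_i}=\tO(d^3).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cold}]
We first suppose that \eqref{eq:smooth} is evaluated exactly, and we ignore the stopping rule.

\emph{One iteration.} Suppose that the points are independent with law $\nu_\tau$. Condition on the second group and on the parameters computed from it. By Lemmas \ref{lem:cal}--\ref{lem:pre} and (F5), these parameters are valid for $\nu_{\tau'}$ with probability $1-O(\delta)$. The points of the first group are still independent with law $\nu_\tau$, which is within $\delta$ of a warm law. The kernel $P$ preserves warmness and contracts the $\chi^2$-divergence by a constant factor. By Theorem \ref{thm:warm}, each point ends within $O(B\delta)$ of $\nu_{\tau'}$.

Up to a total variation error $O(B^2\delta)$, the first group now consists of independent draws from $\nu_{\tau'}$, independent of the second group. The same argument applies with the groups exchanged. There are $\tO(\sqrt d)$ iterations. So, outside an event of probability at most $\delta^{1/2}$, the run can be coupled with one in which all parameters are valid, every step starts warm and agrees with $P$, and the final point has law $\pi$.

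\emph{Cost outside this event.} We have $1\le2nq_i$ and $\nnz(a_i)\le2q_i\nnz(A)$. Each of the $d$ rows of the quadratic term has $\ell_i/\sigma_i\le\chi=\tO(\sqrt d)$. By \eqref{eq:visits} and Lemma \ref{lem:pre}, one iteration costs in expectation
\[
\tO\Big(n\sqrt{\tfrac d{1+\theta_\tau}}+d^3\Big)\text{ queries}\quad\text{and}\quad\tO\Big(\nnz(A)\sqrt{\tfrac d{1+\theta_\tau}}+d^5\Big)\text{ operations}.
\]
Since $\theta_\tau\le d$, these bounds also cover the calibration and (F5). Decreasing $\log\tau$ by one takes $O(B\sqrt{1+\theta_\tau})$ iterations, and the total decrease is $O(B)$. Summing gives the stated costs.

\emph{Stopping rule and accuracy.} For large $C_0$ these costs are at most $\delta^{-1/8}$. By Markov's inequality, the stopping rule acts with probability at most $\delta^{1/2}+\delta^{1/8}$. It also limits the contribution of the exceptional event to the expected cost to $\delta^{1/4}$. By (F1), truncation at radius $BR$ affects a draw from $\pi$ with probability at most $\delta$. So the output $X$ can be coupled with $X'\sim\pi$ so that $\Prob(X\ne X')\le C\delta^{1/8}\le\epsilon$. Since $\|X\|\le BR$ and $\E\|X'\|^4\le CR^4$, Cauchy--Schwarz gives $\E\|X-X'\|^2\le CB^2R^2\delta^{1/16}\le\epsilon^2$.

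\emph{Solving for $s$.} We have $s\le\sqrt{k/(2\mu)}\le\delta^{-C}$, and the right side of \eqref{eq:smooth} is $O(L)$-Lipschitz in $s$. So $O(B)$ bisection steps evaluate it with an error that is any prescribed power of $\delta$. Whether a row is active is decided exactly, by evaluating the equation for $s$ at $4B\hat\sigma_i$. The errors enter in three places.
\begin{itemize}
\item Errors in the snapshot values shift each $r_i$ by a constant, with the matching change in $\tilde g$. This raises the bound $8d$ in Lemma \ref{lem:res} to at most $9d$ and adds a negligible amount to $\sup_{I_i}|r_i|/\eta_i$. The rest of the analysis holds for any constant shifts.
\item Errors below $1/4$ in $\lambda_i$ are absorbed by doubling the proposal rate and halving the acceptance probability. The bound $\Gamma\le2\Gamma^*$ becomes $\Gamma\le4\Gamma^*$.
\item An acceptance test changes only if a Poisson point falls between the true and the computed rate. The expected number of such points in the whole run can be made smaller than $\delta$.
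\end{itemize}
The conclusions are therefore unchanged.
\end{proof}

\subsection{Proof of Corollary \ref{cor:many}}
\begin{proof}
Let $\delta=(\epsilon/(nmLR))^{C_0}$. Use Theorem \ref{thm:cold} to draw $O(B)$ independent points, each within $\delta$ of $\pi$. From now on the target is $\pi$ itself. Use some of the points to calibrate it, and compute $H$ with $H_0/2\preceq H\preceq H_0$, where $H_0$ is defined as in \eqref{eq:pre}. Then $\tr(H\Sigma)\le\sum_iw_i=1$, so
\[
\Sigma\preceq H^{-1},\qquad a_i^\top H^{-1}a_i\le Cd\sigma_i^2 .
\]
For $k=1,2,4,\dots$, up to $\min\{m,d\}$, we construct $S_k$ with
\begin{equation}\label{eq:Sk}
S_k\succeq\Sigma,\qquad a_i^\top S_ka_i\le CB^3(d/k)\,\sigma_i^2 .
\end{equation}
Put $\varrho=20B^3/k$. If $\varrho\ge1$, take $S_k=H^{-1}$.

Otherwise, start two independent chains at two unused points, with $M=C_K\log(2d)S_{k/2}$. Record their difference every $CB$ steps, obtaining $\Delta_1,\dots,\Delta_k$, and set
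\[
S_k=4\Big(\frac1k\sum_{j=1}^k\Delta_j\Delta_j^\top+\varrho H^{-1}\Big).
\]
By Theorem \ref{thm:warm}, we may analyze a stationary pair of chains whose kernel between records has norm at most $e^{-3B}$ on mean-zero functions. Let $E_j$ be the event that $|a_i^\top\Delta_j|\le2B\sigma_i$ for all $i$. By (F1), all the $E_j$ hold with probability at least $1-\delta$. They imply the second inequality in \eqref{eq:Sk}.

For the first inequality, let $G=\Sigma+\varrho H^{-1}$ and
\[
Z_j=\frac{4B}k\,G^{-1/2}\big(\Delta_j\Delta_j^\top1_{E_j}+\varrho H^{-1}\big)G^{-1/2}.
\]
On $E_j$ we have $\Delta_j^\top H\Delta_j\le4B^2$, so $0\preceq Z_j\preceq\frac{4B}k\cdot\frac{5B^2}\varrho I=I$. Also $\E\Delta_j\Delta_j^\top=2\Sigma$. By Cauchy--Schwarz and the fourth moment bound from (F1), truncation to $E_j$ removes less than half of this in every direction. Hence $\E Z_j\succeq(4B/k)I$ and $\E e^{-Z_j}\preceq(1-2B/k)I$.

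We now follow \cite{aw}. Let $W_j=\exp(-Z_1-\dots-Z_j)$. The matrices $W_j$ and $e^{-Z_{j+1}}$ have Frobenius norm at most $\sqrt d$. The Golden--Thompson inequality and the norm bound on the kernel give
\[
\E\tr W_{j+1}\le\E\tr(W_je^{-Z_{j+1}})\le(1-2B/k)\,\E\tr W_j+de^{-3B}.
\]
Thus $\E\tr W_k\le de^{-2B}+kde^{-3B}$. By Markov's inequality, $\sum_jZ_j\succeq BI$ with probability at least $1-\delta$. This implies $S_k\succeq G\succeq\Sigma$.

Stage $k$ takes $\tO(k)$ steps with $\chi^2=\tO(d/k)$, and so uses $\tO(n\sqrt{dk}+d^3)$ queries. Finally, run one chain from an unused point with the last $S_k$, and record $m$ points, $CB$ steps apart. Here $\chi^2=\tO(1+d/m)$, and the cost is $\tO(mn\chi+md^2\chi^2)$ queries. The sum is the stated bound. To count operations, replace $n$ by $\nnz(A)$ and multiply the other terms by $d^2$. Exceptional events are handled by the stopping rule of Theorem \ref{thm:cold}.
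\end{proof}

\section{Proof of Technical Lemmas}
We need two auxiliary lemmas. Let $P_t$ be the semigroup of the ideal process, and let $\mathcal Su(x,v)=u(x,-v)$.

\begin{lemma}\label{lem:rev}
Started from $\Pi$, the ideal process does not explode and is stationary. The adjoint of $P_t$ in $L^2(\Pi)$ is $\mathcal SP_t\mathcal S$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $\phi$ be $C^2$ with $0<\mu\le\phi''\le L'$. Let $s$ be as in \eqref{eq:smooth} and $p_k=(\phi^{[k]})'$. Then:
\begin{enumerate}
\item[(a)] $s$ is $1$-Lipschitz, $p_k$ is $C^1$, and $k/(4s^2)\le p_k'\le2L'$.
\item[(b)] $|p_k-\phi'|\le k/s\le\sqrt{2L'k}$.
\item[(c)] $p_k(y)(y-y')\ge\phi(y)-\phi(y')-k$ for all $y,y'$.
\item[(d)] $|p_{k'}-p_k|\le\log(k/k')\,k/(4s)$ for $k'\le k$, where $s$ belongs to $k$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:res}}
\begin{proof}
Fix a row and drop its index. The density of $y$ is at most $1/\sigma$. For any $b$, it follows that $\E[y-b\mid y>b]\ge\sigma(1-F(b))/2$ and $\E[b-y\mid y\le b]\ge\sigma F(b)/2$. Hence
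\[
\Cov(1_{y>b},y)=F(b)(1-F(b))\big(\E[y\mid y>b]-\E[y\mid y\le b]\big)\ge\frac\sigma2F(b)(1-F(b)).
\]
By \eqref{eq:cal},
\[
\E|r|=\int_{\tilde y}^\infty\psi''(1-F)+\int_{-\infty}^{\tilde y}\psi''F\le4\int\psi''F(1-F)\le\frac8\sigma\Cov(\psi'(y),y).
\]
By \eqref{eq:ibp}, these covariances sum to $d$ over the rows. This proves $\E\Omega\le8d$.

If $|y-\bar y|\le\sigma/6$, each side of $y$ has probability at least $1/e-1/6>1/5$. Since $r$ is nondecreasing, this gives $|r(y)|\le5\E|r|$. For other $y$ we compare $r(y)$ with $r(\bar y)$. In both cases,
\begin{align*}
\sigma|r(y)|&\le5\sigma\E|r|+6\,(r(y)-r(\bar y))(y-\bar y)\\
&\le5\sigma\E|r|+6\,(r(y)-\E r)(y-\bar y)+36\,\E|r|\,|y-\bar y| .
\end{align*}
Now sum over the rows. We have $|y_i-\bar y_i|\le B\sigma_i\gamma(x)$, and $\sum_i(r_i-\E r_i)a_i=\nabla V$ by \eqref{eq:ibp}. The pointwise bound follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}
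\begin{proof}
Stationarity and the reversibility of $P$ follow from Lemma \ref{lem:rev}. Expectations below are over $(x,v)\sim\Pi$ and an independent mark $\xi$.

For row $i$ write $\rho=\eta_i(x)\ell_i\le1$, $w=a_i^\top v/\ell_i$, $z=\xi+\rho w$ and $z^\perp=w-\rho\xi$. The kick is the velocity part of the orthogonal reflection of $(v,\xi)$ along $(\eta_i(x)a_i,1)$. This reflection preserves the Gaussian law, changes the sign of $z$ and fixes $z^\perp$. Let $\Delta_iu$ denote the change of a function $u(x,v)$ under it.

\emph{Step 1: an energy inequality.} Let $h(x)$ be bounded with mean zero, and let $u=\int_0^\infty e^{-t}P_th\,dt$. Then $\la h,Ph\ra=\la h,u\ra$. Define
\[
\mathcal D=\sum_i\E\Big[\frac{|r_iz|}{\eta_i(x)}(\Delta_iu)^2\Big].
\]
The process $\int_0^te^{-t'}h(x_{t'})\,dt'+e^{-t}u(x_t,v_t)$ is a bounded martingale. Its initial value has second moment $\|u\|_2^2$. By stationarity, its limit has second moment
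\[
2\int_0^\infty\!\!\int_0^\infty e^{-2t'-t}\la h,P_th\ra\,dt\,dt'=\la h,u\ra .
\]
The rates are locally bounded, so $u$ is continuous along the deterministic flow. The martingale therefore jumps by $e^{-t}\Delta_iu$ at a kick of row $i$. The expected sum of the squares of these jumps is $\frac12\sum_i\E[(r_iz)_+(\Delta_iu)^2/\eta_i(x)]$, which equals $\mathcal D/4$ by the reflection symmetry. Hence $\la h,u\ra-\|u\|_2^2\ge\mathcal D/4$. In particular $P$ is positive semidefinite, and
\begin{equation}\label{eq:energy}
\mathcal E:=\|h\|_2^2-\la h,Ph\ra\ge\|h-u\|_2^2+\mathcal D/4 .
\end{equation}
Both terms on the right are unchanged if $u$ is replaced by $u^*=\mathcal Su$.

\emph{Step 2: a test function.} Let $g\in C_c^\infty(\R^d)$ and $\mathcal Ag=\tr\nabla^2g-\la\nabla V,\nabla g\ra$. The identity $\|\mathcal Ag\|_2^2=\E\|\nabla^2g\|_F^2+\E[\nabla g^\top\nabla^2V\nabla g]$ and the Poincar\'e inequality give
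\begin{equation}\label{eq:boch}
\E\|\nabla^2g\|_F^2\le\|\mathcal Ag\|_2^2,\qquad\E\|\nabla g\|^2\le\|\mathcal Ag\|_2^2 .
\end{equation}
Put $\zeta=\la v,\nabla g\ra$ and $\mathcal H=v^\top\nabla^2g\,v-\la\nabla V,\nabla g\ra$. Then $\E[\mathcal H\mid x]=\mathcal Ag$, $\|\zeta\|_2\le\|\mathcal Ag\|_2$ and $\|\mathcal H\|_2\le\sqrt3\|\mathcal Ag\|_2$.

Let $\mathcal L$ be the generator of the ideal process. Since $2(rz)_+z=rz^2+|r|\,z|z|$,
\[
\mathcal L\zeta=v^\top\nabla^2g\,v-\la\tilde g,\nabla g\ra-\sum_i\frac{a_i^\top\nabla g}{1+\rho^2}\,\E_\xi\big[r_iz^2+|r_i|\,z|z|\big].
\]
We have $\E_\xi z^2=1+\rho^2w^2=(1+\rho^2)+\rho\,\E_\xi[zz^\perp]$. Therefore
\[
\mathcal H-\mathcal L\zeta=\sum_i\frac{a_i^\top\nabla g}{1+\rho^2}\,\E_\xi\big[z\,(r_i\rho z^\perp+|r_i||z|)\big].
\]
The expression inside $\E_\xi$ is odd under the reflection of row $i$. When we pair it with $u^*$, we may thus replace $u^*$ by $-\Delta_iu^*/2$. Given $x$, both $z$ and $z^\perp$ are centered Gaussians of variance at most $2$. Cauchy--Schwarz and \eqref{eq:eta} give
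\begin{equation}\label{eq:fric}
\la u^*,\mathcal H-\mathcal L\zeta\ra^2\le C\mathcal D\,\E\sum_i\eta_i(x)\ell_i^2|r_i|\,\|\nabla g\|^2\le\frac{C\mathcal D}{Bd}\,\E\Big[\frac\Omega\gamma\|\nabla g\|^2\Big].
\end{equation}

\emph{Step 3: bounding the last expectation.} Let $\Phi(x)=(x-\bar x)/\gamma(x)$. This field is locally Lipschitz and satisfies $\|\Phi\|\le B\sqrt d$. Its divergence is at most $d$, because $\gamma\ge1$ is nondecreasing along rays from $\bar x$. Lemma \ref{lem:res} says that $\Omega/\gamma\le6\la\nabla V,\Phi\ra+CBd$. Integration by parts gives
\[
\E\big[\la\nabla V,\Phi\ra\|\nabla g\|^2\big]=\E\operatorname{div}\big(\Phi\|\nabla g\|^2\big)\le d\,\E\|\nabla g\|^2+2B\sqrt d\;\E\big[\|\nabla g\|\,\|\nabla^2g\|_F\big].
\]
By \eqref{eq:boch}, the right side of \eqref{eq:fric} is at most $C\mathcal D\|\mathcal Ag\|_2^2$.

\emph{Step 4: conclusion.} Under $\Pi$, the path $t\mapsto\zeta(x_t,v_t)$ has integrable variation on bounded intervals. So Dynkin's formula applies:
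\[
\la h,P_t\zeta\ra=\la h,\zeta\ra+\int_0^t\la h,P_{t'}\mathcal L\zeta\ra\,dt'.
\]
Integrate against $e^{-t}$ and use Lemma \ref{lem:rev}. This gives $\la u^*-h,\zeta\ra=\la u^*,\mathcal L\zeta\ra$. By \eqref{eq:energy} and Steps 2 and 3,
\[
\la h,\mathcal Ag\ra=\la h,\mathcal H\ra=\la h-u^*,\mathcal H-\zeta\ra+\la u^*,\mathcal H-\mathcal L\zeta\ra\le C\sqrt{\mathcal E}\,\|\mathcal Ag\|_2 .
\]

The functions $\mathcal Ag$ are dense among the mean-zero functions in $L^2(\nu)$. Indeed, a function $h_0$ orthogonal to all of them is, by elliptic regularity, an $H^1_{\rm loc}$ solution of $\mathcal Ah_0=0$. For a cutoff $\omega$, testing against $\omega^2h_0$ gives $\E[\omega^2\|\nabla h_0\|^2]\le4\E[h_0^2\|\nabla\omega\|^2]$, so $h_0$ is constant. Letting $\mathcal Ag\to h$ gives $\|h\|_2^2\le C\mathcal E$. Bounded functions are dense in $L^2(\nu)$, so this is the spectral gap.
\end{proof}

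\subsection{Proof of Lemma \ref{lem:good}}
\begin{proof}
By \eqref{eq:ibp}, $\tilde g=-\sum_i\E[r_i]a_i$. Lemma \ref{lem:res} then gives $\|\tilde g\|\le8d\chi$. Let $\mathcal U$ consist of the unit vectors $a_i/\ell_i$ and the coordinate vectors. Call $v$ \emph{fast} if $|\la e,v\ra|>B/2$ for some $e\in\mathcal U$. Take a grid of times in $[0,B]$ with spacing $1/(8Bd\chi)$. We exclude three events.
\begin{enumerate}
\item[(i)] $T>B$. This has probability $e^{-B}$.
\item[(ii)] At some grid time, $v$ is fast or $\gamma^\circ>1/2$. By stationarity and (F1), this has probability at most $CB^2d\chi(N+d)e^{-B/2}$.
\item[(iii)] Some kick in $[0,B]$, at a point with $\gamma=1$, has $|z|>B$ or produces a fast velocity. For Gaussian $(v,\xi)$, the reflected velocity is again standard Gaussian. By Cauchy--Schwarz, the expected number of such kicks is at most $CB(N+d)e^{-cB^2}\sum_i\E|r_i|/\eta_i$, and the last sum is at most $160Bd^2\chi^2$.
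\end{enumerate}
The total is at most $\delta/2$ when the constant in $B$ is large.

Suppose that none of these events occurs, and consider the times in $[0,B]$ before $\gamma^\circ$ first reaches $1$. Looking back to the last kick or grid time shows that $|\la e,v_t\ra|\le B/2+1/B\le B$ for all $e\in\mathcal U$. So $\gamma^\circ(x_t)$ changes at rate at most $\chi$, and stays below $1/2+1/8$. Hence it never reaches $1$ in $[0,B]$, and all the claims follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cal}}
\begin{proof}
Apply Hoeffding's inequality and a union bound over the rows. With probability $1-\delta$, the two empirical quantiles of each $y_i$ have $F_i$-values within $1/20$ of $1/3$ and $2/3$. Both then lie within $2\sigma_i$ of $\bar y_i$. They enclose probability at least $1/5$, so by (F1) their distance is at least $\sigma_i/5$. This gives \eqref{eq:cal}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}
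\begin{proof}
Write $\bar f(x)=\sum_i\bar\phi_i(a_i^\top x)$, $\beta=\beta_\tau$ and $\theta=\theta_\tau$.

\emph{Second moment.} Let $x^\circ$ be the mean of $\pi$. Jensen's inequality, convexity and \eqref{eq:ibp} give $f(x^\circ)\le\E_\pi f\le\inf f+d$. So $\bar f(x^\circ)\le\inf\bar f+d+1$, and also $\mu\|x^\circ\|^2\le1$. Apply \eqref{eq:ibp} to $\nu_\tau$ and use Lemma \ref{lem:smooth}(c):
\[
d\ge\beta\,\E[\bar f(x)-\bar f(x^\circ)]-\theta+\mu\,\E\la x,x-x^\circ\ra .
\]
Since $\beta\le1$ and $\theta\le d$, we get $\mu\E\|x\|^2\le Cd$. By (F3), $\sqrt\mu\|x\|$ is sub-Gaussian around a mean of order at most $\sqrt d$. So $\mu\|x\|^2$ has scale $\sqrt d$. By (F4), so does $\beta U_\tau=V_\tau-\mu\|x\|^2/2$.

\emph{Consecutive targets.} Let $\tau'=e^{-\alpha}\tau$ with $\alpha=c/(B\sqrt{1+\theta})$, and let $\beta'=\beta_{\tau'}$. Then
\[
V_{\tau'}-V_\tau=\frac{\beta'}\beta\cdot\beta(U_{\tau'}-U_\tau)+\Big(\frac{\beta'}\beta-1\Big)\beta U_\tau,\qquad1\le\frac{\beta'}\beta\le e^\alpha .
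\]
The last term vanishes unless $\theta=d$, so it has scale $\alpha\sqrt\theta$.

By Lemma \ref{lem:smooth}(d), the gradient of $\beta(U_{\tau'}-U_\tau)$ is $\sum_ic_ia_i$ with $|c_i|\le\alpha\theta q_i/(4s_i)$. By Lemma \ref{lem:smooth}(a),
\begin{equation}\label{eq:hess}
\nabla^2V_\tau(x)\succeq\sum_{i\le n}\frac{\theta q_i}{4s_i(y_i)^2}\,a_ia_i^\top .
\end{equation}
By Cauchy--Schwarz, the squared norm of this gradient in the metric $(\nabla^2V_\tau)^{-1}$ is at most $\sum_i4c_i^2s_i^2/(\theta q_i)\le\alpha^2\theta/4$. So by (F3) the first term also has scale $\alpha\sqrt\theta$.

Let $Y$ be $V_{\tau'}-V_\tau$ minus its mean under $\nu_\tau$. It has scale $c/B$, where $c$ is the constant in Algorithm \ref{alg:cold}. If $c$ is small, then $\E e^{-Y}\le1.002$ and $\Prob(Y>0.002)\le\delta$. So the density ratio $\nu_\tau/\nu_{\tau'}=e^Y\E e^{-Y}$ is at most $1.005$ outside a set of $\nu_\tau$-measure $\delta$. This bounds the total variation distance, and conditioning on the complement of that set gives a warm law.

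\emph{The first target.} By \eqref{eq:ibp}, $\|\nabla f(0)\|\le nLR$. Lemma \ref{lem:smooth}(b), with $L'=2L$, gives
\[
\|\nabla U_\tau-\nabla\bar f\|\le2n\sqrt{L\tau},\qquad\|\beta\nabla U_\tau(x)\|\le\frac{2nd}\tau\big(L\|x\|+LR+\sqrt{L\tau}\big).
\]
Take $\tau=\delta^{-C}$. The second bound, the KL bound in (F3) and Pinsker's inequality show that $N(0,I/\mu)$ is within $\delta$ of $\nu_\tau$.

\emph{The last target.} For $\tau\le\delta^C$, the first bound shows in the same way that $\nu_\tau$ is within $\delta$ of $\nu_0\propto e^{-V_0}$, where $V_0=\bar f+\mu\|x\|^2/2$. Since $V_0\ge f$, we have $\nu_0\ge\pi e^{-(V_0-f)}$. So $\nu_0$ is within $\E_\pi[V_0-f]\le\mu(n+1)R^2/2\le\delta$ of $\pi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pre}}
\begin{proof}
Write $\theta=\theta_\tau$. We have $\psi_i''\le4L$ and $\sigma_i\le\mu^{-1/2}$, so the size conditions of Theorem \ref{thm:warm} hold. Since $\tr(H_0\Sigma)\le1$, we have $H_0\preceq\Sigma^{-1}$.

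Let $\gamma_0(x)=\max\{1,\max_i|y_i-\bar y_i|/(B\sigma_i)\}$. By (F1), $\E\gamma_0^2\le C$. For an active row, the Lipschitz property of $s_i$ gives, at every $x$,
\[
s_i(y_i)\le4B\hat\sigma_i+|y_i-\tilde y_i|\le6B\hat\sigma_i\gamma_0(x).
\]
By \eqref{eq:hess}, $H_1\preceq144B^2\gamma_0^2\,\nabla^2V_\tau$. Applying (F3) to linear functions yields
\[
H_1^{1/2}\Sigma H_1^{1/2}\preceq\E\big[H_1^{1/2}(\nabla^2V_\tau)^{-1}H_1^{1/2}\big]\preceq CB^2I .
\]
Hence $\hat H\preceq CB^2\Sigma^{-1}$, and $M\succeq C_K\log(2d)\Sigma$ when the constant in \eqref{eq:pre} is large.

Since $\hat H\succeq H_0/2$, fact (F5) gives $\ell_i^2\le CB^3d\sigma_i^2$, so the choice of $\chi$ is valid. Since $\hat H\succeq H_1/2$,
\[
\sum_{i\text{ active}}q_i\frac{\ell_i^2}{\hat\sigma_i^2}=\frac{\tr(MH_1)}\theta\le\frac{CB^3d}\theta .
\]
The first sum in the lemma is bounded by Cauchy--Schwarz when $\theta\ge1$, and by $\chi$ when $\theta<1$.

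For an inactive row, put $\tilde s=s_i(\tilde y_i)\ge4B\hat\sigma_i$ and $k=\tau q_i$. Then $I_i\subseteq[\tilde y_i-\tilde s/2,\tilde y_i+\tilde s/2]$. On this interval $\bar\phi_i'$ varies by at most $k/\tilde s$, and $s_i\ge\tilde s/2$. By Lemma \ref{lem:smooth}(b), the smoothed slope varies by at most $5k/\tilde s$. Therefore
\[
\frac{\sup_{I_i}|r_i|}{\eta_i}\le\frac{5\theta q_i}{4B\hat\sigma_i}\cdot Bd\chi^2\hat\sigma_i\le2q_id^2\chi^2 .
\]
These terms sum to $\tO(d^3)$.
\end{proof}

\section{Proof of Auxiliary Lemmas}
\subsection{Proof of Lemma \ref{lem:rev}}
\begin{proof}
Work with $M=I$ and kill the process at its explosion time. Let $Q(x,v)=\sum_i\E_\xi(r_iz)_+/\eta_i(x)$ be the total kick rate. By the symmetry of $\xi$,
\begin{equation}\label{eq:rate}
Q(x,v)-Q(x,-v)=\sum_ir_ia_i^\top v=\la\nabla V(x)-\tilde g,v\ra .
\end{equation}
A path on $[0,t]$ with finitely many kicks is determined by its initial state and by the times $t_j$, rows $i_j$ and marks $\xi_j$ of its kicks. Up to a constant that depends only on the number of kicks, its density is
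\[
\exp\Big(-V(x_0)-\frac{\|v_0\|^2}2-\sum_j\frac{\xi_j^2}2-\int_0^tQ(x_{t'},v_{t'})\,dt'\Big)\prod_j\frac{(r_{i_j}z_j)_+}{\eta_{i_j}(x_{t_j})}.
\]

Let $\xi_j'$ be the mark after the $j$th reflection. The reversed path starts at $(x_t,-v_t)$ and has kicks at the times $t-t_j$, with marks $-\xi_j'$. For fixed times and rows, this change of variables is a composition of shears and of reflections at fixed $x$. It therefore preserves Lebesgue measure. It also leaves each $z_j$ unchanged, and with it the product above.

The flow conserves $\tilde g^\top x+\|v\|^2/2$, and the reflections conserve $\|v\|^2+\xi^2$. So reversal changes $\|v_0\|^2/2+\sum_j\xi_j^2/2$ by $-\tilde g^\top(x_t-x_0)$. By \eqref{eq:rate}, it changes the integral of $Q$ by $V(x_0)-V(x_t)+\tilde g^\top(x_t-x_0)$. It also replaces $V(x_0)$ by $V(x_t)$. The three changes cancel, so a path and its reversal have the same density.

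Thus the killed semigroup has adjoint $\mathcal SP_t\mathcal S$, and in particular $\Pi P_t\le\Pi$. The function $Q$ has polynomial growth, so the expected number of kicks before time $t$ is at most $t\,\E_\Pi Q<\infty$. There is no explosion, and hence $\Pi P_t=\Pi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
Put $h_\pm=\phi''(y\pm s)$ and $h=k/s^2$. The equation for $s$ reads
\begin{equation}\label{eq:s}
\phi'(y+s)-\phi'(y-s)=k/s .
\end{equation}
It gives $h\le2L'$, and so $k/s\le\sqrt{2L'k}$. By the implicit function theorem, $s$ is $C^1$ in $(y,k)$. Differentiating \eqref{eq:s} gives
\begin{equation}\label{eq:ds}
h_+(1+s')-h_-(1-s')=-hs',\qquad s'=\frac{h_--h_+}{h+h_++h_-},\qquad k\,\partial_ks=\frac{k/s}{h+h_++h_-},
\end{equation}
where $s'=\partial_ys$. In particular $|s'|<1$.

Let $D(y,s)=(\phi(y+s)-\phi(y-s))/(2s)$. Let $J=[\phi'(y-s),\phi'(y+s)]$, an interval of length $k/s$, and let $m_J$ be its midpoint. Then $D\in J$ and $p_k=(D+m_J)/2\in J$. Also $\partial_yD=h/2$ and $|\partial_sD|=|m_J-D|/s\le h/2$.

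(a) The chain rule gives
\[
p_k'=\frac h4+\frac{s'}2\,\partial_sD+\frac{h_+(1+s')+h_-(1-s')}4 .
\]
The middle term is at least $-h|s'|/4$. The two summands in the last numerator are nonnegative, and by \eqref{eq:ds} they differ by $h|s'|$. So the last term is at least $h|s'|/4$, and $p_k'\ge h/4$. In the other direction, $p_k'\le h/2+L'/2\le2L'$.

(b) Both $p_k(y)$ and $\phi'(y)$ lie in $J$.

(c) Choose $b\in[y-s,y+s]$ with $\phi'(b)=p_k(y)$. Convexity at $b$ and then at $y$ gives
\[
\phi(y')\ge\phi(y)+p_k(y)(y'-y)-\big(p_k(y)-\phi'(y)\big)(b-y).
\]
The last product is at most $(k/s)\,s=k$.

(d) By \eqref{eq:ds},
\[
|k\,\partial_kp_k|=k\,\partial_ks\;\Big|\frac{\partial_sD}2+\frac{h_+-h_-}4\Big|\le\frac k{4s}.
\]
Since $s$ increases with $k$, equation \eqref{eq:s} shows that $k/s$ does too. Integrating in $\log k$ completes the proof.
\end{proof}

\end{document}
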